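# The Price of Fair Exposure in Every Window: Multiple-play Bandits with Generic Quotas below 1/(M−K+1)

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner selects $K$ of $M$ stochastic arms per step and owes arm $i$ a fraction $c_i\in(0,1/(M-K+1))$ of the steps. Jin, Kim and Suh (2026) obtain bounded regret while meeting these quotas on every initial interval of time. We determine how far this guarantee extends to all intervals. For rationally independent quotas and $M\ge K+2$, the exact extension forces linear regret, even when the means are known. We then allow each arm a tolerance. For rationally independent quotas, we characterize the tolerance vectors that permit bounded regret. For almost every quota vector, we determine the optimal regret per step at all remaining tolerance vectors, up to logarithmic factors and constants depending on the quotas and means. One index algorithm attains both results and also meets the original quotas exactly.

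## 1. Introduction

Exposure quotas protect items that a recommender would otherwise stop showing. Let $n_{i,t}$ be the number of selections of arm $i$ in the first $t$ steps. A policy is *uniformly fair* if $n_{i,t}\ge\lfloor c_it\rfloor$ for all $i$ and $t$. Patil et al. (2020) combine this property with bounded regret for a single play. Jin et al. (2026) do so for $K$ plays when $0<c_i<1/(M-K+1)$. All our results concern this range of quotas.

Uniform fairness counts from time zero, so early exposure can pay for later absence. An arm shown in each of the first $s$ steps may be withheld until about step $s/c_i$. An audit that starts after step $s$ may then see no exposure at all. It is natural to ask for the guarantee on every window:

$$n_{i,t}-n_{i,s}\ \ge\ \lfloor c_i(t-s)-\alpha_i\rfloor\qquad\text{for all } i \text{ and all } 0\le s\le t. \tag{1}$$

Here $\alpha_i\in[0,1]$ is a tolerance. Equivalently, the quota of arm $i$ starts to accrue after a delay of $\alpha_i/c_i$ steps in each window.

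Under (1), a selection made too early earns only partial credit. If several inferior arms fall due together, the policy must serve one of them early or displace a top arm. Both choices add regret that is never recovered. How often this happens depends on the arithmetic of the quotas.

Our contributions are as follows.

(i) We give an algorithm, Window-MMAB(K), that satisfies both (1) and uniform fairness, for every tolerance vector and every index (Theorem 3.1).

(ii) Sort the delays $\alpha_j/c_j$ of the $M-K$ worst arms as $\tau_{(1)}\le\tau_{(2)}\le\cdots$. With standard indices, the algorithm has bounded regret if $\tau_{(d)}\ge d-1$ for all $d$. If this condition fails and the quotas are rationally independent, every policy satisfying (1) has linear regret (Corollary 4.2).

(iii) For almost every quota vector, an explicit quantity $\Phi$ gives the optimal regret per step, up to powers of $\ln(e/\Phi)$ and constants that do not depend on the tolerances (Theorems 3.2 and 4.1). For $M\ge K+2$, a common tolerance that is $\varepsilon$ too small costs about $\varepsilon^2$ per step. A common delay that is $\varepsilon$ too small costs about $\varepsilon^{M-K+1}$.

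## 2. Problem Formulation

Let $1\le K<M$ and $m=M-K$. Arm $i$ has i.i.d. rewards in $[0,1]$ with mean $\theta_i$. We label the arms so that $\theta_1>\dots>\theta_M$, an order unknown to the learner. At step $t$ the learner selects a set $Z(t)$ of $K$ arms and observes their rewards.

The *bad arms* are $B=\{K+1,\dots,M\}$. Put $\Delta=\min\{\theta_{K-1}-\theta_K,\ \theta_K-\theta_{K+1}\}$, omitting the first term if $K=1$. Throughout,

$$\boldsymbol c\in\mathcal C=\Big(0,\frac1{m+1}\Big)^M,\qquad \boldsymbol\alpha\in[0,1]^M .$$

A policy is *$\boldsymbol\alpha$-window fair* if (1) holds almost surely.

We keep the benchmark of Jin et al. (2026), the best schedule with $n_{i,T}\ge\lfloor c_iT\rfloor$ for all $i$. It always selects arms $1,\dots,K-1$, gives each bad arm its quota, and gives the remaining steps to arm $K$. The regret is therefore (their Theorem 3.3)

$$\mathcal R(T)=\mathsf E\Big[\sum_{i<K}(\theta_i-\theta_K)(T-n_{i,T})+\sum_{j\in B}(\theta_K-\theta_j)\big(n_{j,T}-\lfloor c_jT\rfloor\big)\Big]. \tag{2}$$

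For nonempty $U\subseteq B$ and $j\in U$, define

$$\beta_{U,j}=\big((|U|-1)c_j-\alpha_j\big)^+,\qquad b_U=\min_{j\in U}\beta_{U,j},\qquad v_U=\prod_{j\in U}\beta_{U,j},$$

and let

$$\Phi=\max_U\, b_Uv_U .$$

All these numbers lie in $[0,1)$. Informally, $v_U$ is the frequency with which all arms of $U$ need service within the same $|U|-1$ steps, and $b_U$ is the cost of avoiding one such event. When $\Phi>0$, we write $\Lambda=\ln^{m+1}(e/\Phi)$.

We call $\boldsymbol c$ *rationally independent* if $1,c_1,\dots,c_M$ are linearly independent over $\mathbb Q$. Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and let $\psi(x)=1/(x\ln^{m+1}(ex))$. A rationally independent $\boldsymbol c$ is *generic* if there is $\kappa\in(0,1]$ such that every set $U$ of between $1$ and $m$ arms satisfies

$$\prod_{j\in U}\|sc_j\|\ge\kappa\,\psi(s)\qquad\text{for all integers } s\ge1, \tag{3}$$

$$\Big\|\sum_{j\in U}k_jc_j\Big\|\ge\kappa\,\psi\Big(\prod_{j\in U}\max\{1,|k_j|\}\Big)\qquad\text{for all } k\in\mathbb Z^U\setminus\{0\}. \tag{4}$$

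**Lemma 2.1.** *Lebesgue almost every $\boldsymbol c\in\mathcal C$ is generic.*

Complete proofs of this lemma and of the theorems are in the appendices.

## 3. Window-MMAB(K)

### 3.1. Algorithm and Fairness

Each arm has a debt $q_i(t)$, which is never allowed to become negative. Its deadline $D_i(t)$ is the number of steps without selection that would bring the debt to $1+\alpha_i$. As in Fair-MMAB(K) of Jin et al. (2026), an index $u_i$ fills $K-1$ slots, and only the last slot can be overridden.

> **Algorithm 1: Window-MMAB(K)**
>
> Set $q_i(0)=\alpha_i$ for all $i$. At step $t=1,2,\dots$, breaking ties arbitrarily:
>
> 1. Let $C(t)$ be the $K-1$ arms with the highest $u_i(t-1)$, and let $p(t)$ be the next arm.
> 2. Let $D_i(t)=\min\{\ell\in\mathbb Z_{\ge1}: q_i(t-1)+\ell c_i\ge1+\alpha_i\}$.
> 3. For $\ell\in[m]$, let $U_\ell=\{i\notin C(t)\cup\{p(t)\}: D_i(t)\le\ell\}$.
> 4. If $|U_\ell|<\ell$ for all $\ell\in[m]$, set $\gamma(t)=p(t)$. Otherwise take the least $\ell$ with $|U_\ell|\ge\ell$, and let $\gamma(t)$ maximize $q_i(t-1)+c_i$ over $i\in U_\ell$.
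> 5. Select $Z(t)=C(t)\cup\{\gamma(t)\}$, and set $q_i(t)=\big(q_i(t-1)+c_i-\mathbb 1\{i\in Z(t)\}\big)^+$.

**Theorem 3.1.** *For every $\boldsymbol c\in\mathcal C$, every $\boldsymbol\alpha\in[0,1]^M$ and every index, Window-MMAB(K) is $\boldsymbol\alpha$-window fair and uniformly fair.*

*Sketch of Proof:* For each $\ell\le m$, at most $\ell$ arms have deadline at most $\ell$. Step 4 preserves this property because a selected arm receives a deadline larger than $m$. □

### 3.2. Regret

Let $\hat\theta_i(t)$ be the empirical mean of arm $i$. We call an index *standard* if

$$|u_i(t)-\hat\theta_i(t)|\le\sqrt{2\ln t/n_{i,t}}\qquad\text{whenever } t\ge3 \text{ and } n_{i,t}\ge1 .$$

The empirical mean and UCB1 are standard. By Pinsker's inequality, so is KL-UCB with exploration function $\ln t+a\ln\ln t$ for $0\le a\le3$.

Let $T_0\ge3$ be the least integer such that $\lfloor t\min_ic_i\rfloor\ge32\Delta^{-2}\ln t$ for all $t\ge T_0$.

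**Theorem 3.2.** *Let $\boldsymbol c\in\mathcal C$, and run Window-MMAB(K) with a standard index.*

*(a) If $\Phi=0$, then $\mathcal R(T)\le2K(T_0+M)+2m$ for all $T$.*

*(b) If $\boldsymbol c$ is generic and $\Phi>0$, then for all $T$,*

$$\mathcal R(T)\le A\,\Phi\Lambda\,T+3K(T_0+M)+2m+2^{m+1},$$

*where $A$ depends only on $m$ and $\kappa$.*

*Sketch of Proof:* Once the ranking is learned, credit is lost only when the debts of some set $U$ lie in a box of volume $v_U$, and the loss is at most $b_U$. By (3), the debts can return to this box quickly only if much more than $b_U$ is lost in between. Quick returns therefore account for at most half of the total loss. □

## 4. Lower Bounds

The bounds in this section hold even for policies that know $\boldsymbol\theta$ and $T$. For $U\subseteq B$ with $b_U>0$, let

$$\lambda_U=\min\Big\{\Big\|\sum_{j\in U}k_jc_j\Big\| : k\in\mathbb Z^U\setminus\{0\},\ |k_j|\le\frac{10m}{\beta_{U,j}}\Big\}.$$

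**Theorem 4.1.** *Let $\boldsymbol c\in\mathcal C$, and consider any $\boldsymbol\alpha$-window fair policy.*

*(a) For every $U\subseteq B$ with $b_U>0$,*

$$\mathcal R(T)\ge\frac{\Delta\,b_U\lambda_U}{8m}\,T-2m-1 .$$

*(b) If $\boldsymbol c$ is generic and $\Phi>0$, then*

$$\mathcal R(T)\ge\frac{\Delta\,\Phi}{A'\Lambda}\,T-2m-1,$$

*where $A'$ depends only on $m$ and $\kappa$.*

*Sketch of Proof:* Any fair schedule gives each arm a phase that advances by $c_j$ per step, plus the credit lost. Within $O(1/\lambda_U)$ steps, either $b_U/4$ credit is lost or the phases of $U$ align. Alignment forces two bad arms into the same step. □

**Corollary 4.2.** *Let $\boldsymbol c\in\mathcal C$ be rationally independent, and let $\tau_{(1)}\le\dots\le\tau_{(m)}$ be the sorted values of $\alpha_j/c_j$ for $j\in B$. Some $\boldsymbol\alpha$-window fair policy has bounded regret if and only if*

$$\tau_{(d)}\ge d-1\qquad\text{for all } d\in[m]. \tag{5}$$

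*Otherwise every such policy has linear regret. In particular, this is the case when $\boldsymbol\alpha=\boldsymbol0$ and $M\ge K+2$.*

*Proof.* A set $U$ of size $d$ with $b_U>0$ exists exactly when $\tau_{(d)}<d-1$. So (5) is equivalent to $\Phi=0$. If (5) holds, apply Theorem 3.2(a). If it fails, apply Theorem 4.1(a), where $\lambda_U>0$ by rational independence. □

Simple rational quotas can also force linear regret, at a rate that is only polynomially small in $m$.

**Theorem 4.3.** *Let $m\ge2$ and $\boldsymbol c\in\mathcal C$. Suppose that $\lfloor m/2\rfloor$ bad arms have quota $1/(m+2)$ and the other bad arms have quota $1/(m+3)$. Every $\boldsymbol0$-window fair policy has*

$$\mathcal R(T)\ge\frac{\Delta T}{40m}-O_m(1).$$

*Sketch of Proof:* The arms with the larger quota must repeatedly overtake the others. Each overtaking needs an early selection or a shared step. □

## 5. Examples

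Let $m\ge2$. Let $\rho$ be the infimum of $\limsup_T\mathcal R(T)/T$ over $\boldsymbol\alpha$-window fair policies. For generic $\boldsymbol c$ and $\Phi>0$, Theorems 3.2 and 4.1 give

$$\frac{\Delta\Phi}{A'\Lambda}\le\rho\le A\Phi\Lambda .$$

Below, $\tilde\Theta$ hides powers of $\ln(1/\varepsilon)$ and constants depending on $\boldsymbol c$ and $\Delta$.

### 5.1. A Common Tolerance

Let $\alpha_i=\alpha$ for all $i$, and sort the quotas of the bad arms as $c_{(1)}\ge\dots\ge c_{(m)}$. Condition (5) becomes

$$\alpha\ \ge\ \alpha^*(\boldsymbol c):=\max_{d\in[m]}\,(d-1)\,c_{(d)} .$$

The supremum of $\alpha^*$ over $\mathcal C$ is $(m-1)/(m+1)$, and rationally independent vectors are dense. Hence the smallest common tolerance that permits bounded regret for **every** $\boldsymbol c\in\mathcal C$ is exactly

$$\frac{M-K-1}{M-K+1}.$$

Now let $\boldsymbol c$ be generic and $\alpha=\alpha^*-\varepsilon$. The quotas are distinct and the maximizing $d$ is unique. For small $\varepsilon$, the only set with $b_U>0$ consists of the $d$ bad arms with the largest quotas. One of its numbers $\beta_{U,j}$ equals $\varepsilon$, and the others are bounded away from zero. Thus $\rho=\tilde\Theta(\varepsilon^2)$.

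### 5.2. A Common Delay

Let $\alpha_i=\tau c_i$ for all $i$. Condition (5) becomes $\tau\ge M-K-1$, whatever the quotas. If $\tau=m-1-\varepsilon$ with $0<\varepsilon\le1$, only $U=B$ contributes, and $\beta_{B,j}=\varepsilon c_j$. For generic $\boldsymbol c$, this gives $\rho=\tilde\Theta(\varepsilon^{M-K+1})$ as $\varepsilon\to0$.

### 5.3. The Role of Arithmetic

The independence assumption in Corollary 4.2 cannot be dropped. Take $M=8$, $K=3$ and $c_i=0.1$, a setting from the experiments of Jin et al. (2026). Always select arms 1 and 2, give each bad arm one residue class modulo 10, and give the other classes to arm 3. This schedule is $\boldsymbol0$-window fair and has bounded regret. Yet every nearby rationally independent quota vector needs a common tolerance close to $0.4$.

## 6. Related Work

The closest work is Jin et al. (2026), whose model, benchmark and division into $K-1$ index slots and one fairness slot we use. Patil et al. (2020) introduced a tolerance for initial intervals. Li et al. (2019) and Liu et al. (2022) study long-run quotas, and our debt is the virtual queue used by the former.

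Among bandit models with local constraints, Claure et al. (2020) reserve slots for a common quota, and Li and Varakantham (2022) impose windows of a fixed length on restless bandits. Hosseini et al. (2026) study linear bandits under exact sliding-window constraints.

For $K=1$ and $\boldsymbol\alpha=\boldsymbol0$, constraint (1) is pinwheel scheduling with real periods (Kawamura, 2024). That literature mainly studies feasibility and density thresholds. See Gąsieniec et al. (2024) and the preprint arXiv:2612.50834 for large periods. Mishra (2026, Lemma 5.1) shows that two coprime periods force a loss of density. Theorem 4.3 is a version of that obstruction with many arms and several plays.

Several of our tools are classical:

- Counting jobs against deadlines is the usual feasibility test in scheduling (Horn, 1974).
- Conflicts between independent frequencies appear in the theory of disjoint Beatty sequences (Graham, 1973) and in the chairman assignment problem (Tijdeman, 1973; 1980).
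- Lemma 2.1 is the easy half of multiplicative metric approximation (see Gallagher, 1962).
- Lemma D.1 is a localized Kronecker theorem of the kind studied by Gonek and Montgomery (2016).

To our knowledge, the regret characterization (5), the rate $\Phi$, and a learning algorithm attaining both are new.

## 7. Summary

For rationally independent quotas below $1/(M-K+1)$, bounded regret extends from initial intervals to all windows exactly under condition (5). For generic quotas in this range, the cost of violating (5) is $\Phi$ per step, up to logarithmic factors and constants independent of the tolerances.

These constants depend on the quotas and deteriorate quickly with $m$, and we have not optimized the powers of the logarithm. The corresponding question for larger quotas, where the optimal schedule shares several slots, remains open.

## A. Proof of Lemma 2.1

Draw $\boldsymbol c$ uniformly from $[0,1]^M$. It is almost surely rationally independent, so the left sides of (3) and (4) never vanish. By the Borel–Cantelli lemma, it suffices to show that for each $U$ the failure probabilities with $\kappa=1$ are summable. The finitely many failures are then absorbed into $\kappa$.

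The variables $\|sc_j\|$, $j\in U$, are independent and uniform on $[0,1/2]$. Their product is below $\delta\le1$ with probability $O_m(\delta\ln^{m-1}(e/\delta))$. For $\delta=\psi(s)$ this is $O_m(1/(s\ln^2(es)))$, which is summable.

For $k\ne0$, the sum $\sum_jk_jc_j$ is uniform modulo 1. For $h\ge1$, there are $O_m(2^hh^{m-1})$ vectors $k$ with $2^{h-1}\le\prod_j\max\{1,|k_j|\}<2^h$. Each violates (4) with probability at most $2\psi(2^{h-1})$. The total is $O_m(\sum_hh^{-2})<\infty$. □

## B. Proof of Theorem 3.1

**Lemma B.1.** *For every $t\ge1$, all arms satisfy $q_i(t-1)<1+\alpha_i$. Moreover, for each $\ell\in[m]$, at most $\ell$ arms have $D_i(t)\le\ell$.*

*Proof.* For $t=1$, we have $q_i(0)=\alpha_i$ and $D_i(1)\ge1/c_i>m$. Assume the statement at $t$. We first show that

$$\text{for each }\ell\in[m+1],\text{ at most }\ell-1\text{ arms outside }Z(t)\text{ have }D_i(t)\le\ell. \tag{6}$$

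For $\ell=m+1$ this holds because only $m$ arms are unselected. For $\ell\le m$ it is immediate if $\gamma(t)=p(t)$.

Otherwise, let $\ell_0$ be the value chosen in step 4. By the induction hypothesis, $|U_{\ell_0}|=\ell_0$, and $U_{\ell_0}$ contains every arm with deadline at most $\ell_0$. For $\ell<\ell_0$, the arms with deadline at most $\ell$ thus form the set $U_\ell$, which has fewer than $\ell$ elements. For $\ell_0\le\ell\le m$, there are at most $\ell$ such arms, and one of them is $\gamma(t)$. This proves (6).

By (6) with $\ell=1$, an unselected arm has $D_i(t)\ge2$. Hence $q_i(t)<1+\alpha_i$ and $D_i(t+1)=D_i(t)-1$.

A selected arm has $q_i(t)<\alpha_i+c_i$. Hence $q_i(t)+mc_i<1+\alpha_i$, and so $D_i(t+1)>m$. Together with (6), these facts give the statement at $t+1$. □

The recursion for $q_i$ and Lemma B.1 give, for $s\le t$,

$$q_i(s)+c_i(t-s)-(n_{i,t}-n_{i,s})\le q_i(t)<1+\alpha_i .$$

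For an integer $n$, the inequality $n\ge\lfloor y\rfloor$ is equivalent to $y-n<1$. Using $q_i(s)\ge0$ yields (1). Using $s=0$ and $q_i(0)=\alpha_i$ yields $n_{i,t}\ge\lfloor c_it\rfloor$. □

## C. Proof of Theorem 3.2

**Ranking errors.** Call step $t$ *correct* if $C(t)=\{1,\dots,K-1\}$ and $p(t)=K$. Let $Y$ be the number of incorrect steps up to $T$.

For $t\ge T_0$, uniform fairness gives $n_{i,t}\ge32\Delta^{-2}\ln t$, so $|u_i(t)-\hat\theta_i(t)|\le\Delta/4$. Step $t+1$ is then correct unless $|\hat\theta_i(t)-\theta_i|\ge\Delta/4$ for some $i$. By Hoeffding's inequality and a union bound over the arms and the possible values of $n_{i,t}$, this has probability at most $2Mt^{-3}$. Therefore

$$\mathsf E[Y]\le T_0+M. \tag{7}$$

**Lost credit.** Define

$$w_j(t)=q_j(t)-\alpha_j-c_jt+n_{j,t},\qquad W(t)=\sum_{j\in B}w_j(t). \tag{8}$$

Then $w_j(0)=0$. At step $t$, the value $w_j$ increases by $(1-q_j(t-1)-c_j)^+$ if $j$ is selected, and is unchanged otherwise.

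By (8), $n_{j,T}-\lfloor c_jT\rfloor\le w_j(T)+2$. Also $T-n_{i,T}\le Y$ for $i<K$. So (2) gives

$$\mathcal R(T)\le(K-1)\,\mathsf E[Y]+\mathsf E[W(T)]+2m. \tag{9}$$

An incorrect step increases $W$ by at most $K$.

Suppose a correct step $t$ increases $W$. Then $\gamma(t)$ was chosen from a set $U=U_\ell\subseteq B$, and $|U|=\ell$ by Lemma B.1. Since $\gamma(t)$ maximizes $q_j(t-1)+c_j$ over $U$, this quantity is below 1 for all $j\in U$. The deadlines give $q_j(t-1)+\ell c_j\ge1+\alpha_j$. Hence

$$0<1-q_j(t-1)-c_j\le\beta_{U,j}\qquad\text{for all } j\in U. \tag{10}$$

Call such a step a *$U$-conflict*. It requires $b_U>0$, and it increases $W$ by $\min_{j\in U}(1-q_j(t-1)-c_j)\le b_U$.

**Proof of (a).** If $\Phi=0$, there are no conflicts, so $W(T)\le KY$. The claim follows from (7) and (9).

**Proof of (b).** Put $a=2^{m+1}$ and $A_1=(1+a)^m/\kappa$. Let $t<t'$ be consecutive $U$-conflicts. Write $s=t'-t$ and $g=W(t'-1)-W(t-1)$. We claim that

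$$b_U\le A_1\Phi\Lambda\,s+g/a. \tag{11}$$

This is clear if $g>ab_U$. It is also clear if $s\ge1/\Phi$, because $b_U<1\le A_1\Lambda$. Assume that neither holds. By (8),

$$q_j(t'-1)-q_j(t-1)\equiv sc_j+w_j(t'-1)-w_j(t-1)\pmod1 .$$

For $j\in U$, the left side has absolute value at most $\beta_{U,j}$ by (10). Hence

$$\|sc_j\|\le\beta_{U,j}+g\le(1+a)\beta_{U,j}.$$

Multiply over $j\in U$, and use (3) together with $\ln^{m+1}(es)\le\Lambda$. This gives $\kappa/(s\Lambda)\le(1+a)^mv_U$. Thus $b_U\le A_1b_Uv_U\Lambda s\le A_1\Phi\Lambda s$, which proves (11).

Sum (11) over consecutive $U$-conflicts up to $T$, and add 1 for the last conflict. The $U$-conflicts contribute at most $1+A_1\Phi\Lambda T+W(T)/a$ to $W(T)$. There are fewer than $2^m$ sets $U$, so

$$W(T)\le KY+2^m(1+A_1\Phi\Lambda T)+\tfrac12W(T).$$

Hence $W(T)\le2KY+2^{m+1}(1+A_1\Phi\Lambda T)$. With (7) and (9), this proves (b) with $A=2^{m+1}A_1$. □

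## D. Proof of Theorem 4.1

Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. We use Theorem 1 of Montgomery and Vaughan (1974): if finitely many reals $\xi_r$ satisfy $\|\xi_r-\xi_{r'}\|\ge\lambda>0$ for $r\neq r'$, then for all complex $a_r$,

$$\Big|\sum_{r\ne r'}\frac{a_r\overline{a_{r'}}}{\sin\pi(\xi_r-\xi_{r'})}\Big|\le\frac1\lambda\sum_r|a_r|^2 .$$

Since $\sum_{t=1}^N\mathrm e(t\xi)=\big(\mathrm e((N+\frac12)\xi)-\mathrm e(\xi/2)\big)/(2\mathrm i\sin\pi\xi)$, expanding the square gives

$$\Big|\sum_{t=1}^N\Big|\sum_ra_r\mathrm e(t\xi_r)\Big|^2-N\sum_r|a_r|^2\Big|\le\frac1\lambda\sum_r|a_r|^2. \tag{12}$$

**Lemma D.1.** *Let $c\in\mathbb R^d$, $r_j\in(0,1/2]$ and $H_j=\lceil\sqrt d/r_j\rceil$. Suppose that $\|k\cdot c\|\ge\lambda>0$ for all nonzero integer vectors $k$ with $|k_j|\le2H_j$. Let $N=\lceil2/\lambda\rceil$. Then for every $\phi\in\mathbb R^d$, some $t\in[N]$ satisfies $\|\phi_j+tc_j\|<r_j$ for all $j$.*

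*Proof.* Define

$$G(x)=\prod_{j=1}^d\ \sum_{|k|<H_j}(H_j-|k|)\,\mathrm e(kx_j),\qquad G_j(x)=(1-\mathrm e(x_j))\,G(x).$$

Let $S$ and $S_j$ be the sums of the squared Fourier coefficients of $G$ and $G_j$. For the $j$th factor of $G$, this sum is $(2H_j^3+H_j)/3$. After multiplication by $1-\mathrm e(x_j)$, it becomes $2H_j$. Hence $S_j\le3S/H_j^2$.

If $\|x_j\|\ge r_j$, then $|1-\mathrm e(x_j)|\ge4r_j$. So if the conclusion fails, then

$$|G(x)|^2\le\sum_j\frac{|G_j(x)|^2}{16r_j^2}\qquad\text{at } x=\phi+tc,\ \text{for all } t\in[N].$$

All frequencies of $G$ and $G_j$ lie in the box $|k_i|\le H_i$. The corresponding numbers $k\cdot c$ are therefore $\lambda$-separated modulo 1. Summing over $t$ and applying (12) gives

$$\Big(N-\frac1\lambda\Big)S\le\Big(N+\frac1\lambda\Big)\sum_j\frac{3S}{16r_j^2H_j^2}\le\frac3{16}\Big(N+\frac1\lambda\Big)S .$$

This is impossible, since $N\ge2/\lambda$ implies $(N-1/\lambda)/(N+1/\lambda)\ge1/3$. □

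**Proof of (a).** Fix any realization that satisfies (1) up to time $T$. For $j\in B$, define

$$z_j(t)=\max_{0\le s\le t}(n_{j,s}-c_js),\qquad x_j(t)=c_jt+z_j(t).$$

The function $z_j$ is nondecreasing, $z_j(0)=0$, and $n_{j,t}\le\lfloor x_j(t)\rfloor$. Apply (1) to a window that starts at a maximizing $s$. For $t\le t'\le T$, this gives

$$n_{j,t'}>x_j(t)+c_j(t'-t)-1-\alpha_j. \tag{13}$$

Let $X$ be the number of steps up to $T$ at which at least two bad arms are selected. If $K=1$, then $X=0$. If $K\ge2$, each such step omits one of the arms $1,\dots,K-1$. Also, (13) with $t=t'=T$ gives $n_{j,T}-\lfloor c_jT\rfloor\ge z_j(T)-2$. So the expression inside the expectation in (2) is at least

$$\Delta\Big(X+\sum_{j\in B}z_j(T)\Big)-2m. \tag{14}$$

This settles the case $\lambda_U=0$.

Assume $\lambda_U>0$, and put $d=|U|$ and $\beta_j=\beta_{U,j}$. Since $b_U>0$, we have $2\le d\le m$. We apply Lemma D.1 with $r_j=\beta_j/4$ and $\lambda=\lambda_U$. This is allowed because $2H_j\le(8\sqrt d+2)/\beta_j\le10m/\beta_j$.

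Cut time into blocks of length $L=\lceil2/\lambda_U\rceil+d$. As $\lambda_U\le1/2$, we have $L\le(m+5)/(2\lambda_U)\le2m/\lambda_U$.

Consider a complete block $(t_0,t_0+L]$ on which $\sum_{j\in U}z_j$ grows by at most $b_U/4$. Lemma D.1, with $\phi_j=x_j(t_0)+\beta_j/2$, gives a time $t\in(t_0,t_0+L-d]$ such that

$$\big\|x_j(t)+\beta_j/2\big\|<\beta_j/4+b_U/4\le\beta_j/2\qquad\text{for all } j\in U .$$

The fractional part of $x_j(t)$ therefore exceeds $1-\beta_j$. By (13),

$$n_{j,t+d-1}>x_j(t)+\beta_j-1>\lfloor x_j(t)\rfloor\ge n_{j,t}.$$

Thus all $d$ arms of $U$ are selected during the $d-1$ steps after $t$, and two of them share a step.

Every complete block consequently contributes at least $b_U/4$ to $X+\sum_jz_j(T)$. This sum is at least

$$\frac{b_U}4\Big\lfloor\frac TL\Big\rfloor\ge\frac{b_U\lambda_UT}{8m}-1 .$$

Substituting in (14) and taking expectations proves (a).

**Proof of (b).** Choose $U$ with $b_Uv_U=\Phi$, and put $J=(10m)^m$. Every $k$ in the definition of $\lambda_U$ satisfies

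$$\prod_j\max\{1,|k_j|\}\le J/v_U\le J/\Phi .$$

Since $\psi$ is decreasing and $\ln(eJ/\Phi)\le\ln(eJ)\ln(e/\Phi)$, condition (4) gives

$$\lambda_U\ge\frac{\kappa\,v_U}{J\ln^{m+1}(eJ)\,\Lambda}.$$

Now (b) follows from (a), with $A'=8mJ\ln^{m+1}(eJ)/\kappa$. □

## E. Proof of Theorem 4.3

Put $P=m+2$, $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Call the $m_1$ bad arms with quota $1/P$ *fast*, and the other $m_2$ bad arms *slow*. Fix a realization satisfying (1) with $\boldsymbol\alpha=\boldsymbol0$. All $O(1)$ terms depend only on $m$.

For each fast arm, keep a minimal subset of its selections that meets every window of $P$ steps in $[T]$. Each such window contains one or two kept selections of that arm, because the middle one of three could be removed.

Let $f_t$ be the number of kept fast selections at step $t$, and let $g_t$ be the number of slow selections. Put $y_t=(f_t+g_t-1)^+$ and $X=\sum_ty_t$. Define $e_1,e_2\ge-m$ by

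$$\sum_tf_t=\frac{m_1T}P+e_1,\qquad\sum_tg_t=\frac{m_2T}{P+1}+e_2 .$$

At step $t$, at least $y_t$ of the arms $1,\dots,K-1$ are omitted. So the expression inside the expectation in (2) is at least $\Delta(e_1+e_2+X)$.

For $t\le T-P$, let $N_t=f_{t+1}+\dots+f_{t+P}$, so that $m_1\le N_t\le2m_1$. Consecutive selections $t<t'$ of a slow arm satisfy $t'\le t+P+1$. Hence $(t,t']$ contains at most $N_t+f_{t'}$ kept fast selections. For each slow arm, these intervals cover all but $O(1)$ steps. Summing over the intervals and the slow arms gives

$$m_2\sum_tf_t\le\sum_{t\le T-P}g_tN_t+\sum_tf_tg_t+O(1).$$

We bound the right side using

$$g_tN_t\le m_1g_t+(N_t-m_1)+m_1y_t,\qquad f_tg_t\le m_1y_t,\qquad\sum_{t\le T-P}(N_t-m_1)\le Pe_1+O(1).$$

Since $2m_1\le P$ and $e_1,e_2\ge-m$, we obtain

$$\frac{m_1m_2T}{P(P+1)}\le(P-m_2)e_1+m_1e_2+2m_1X+O(1)\le P(e_1+e_2+X)+O(1).$$

Finally, $m_1m_2=m^2/4$ for even $m$, and $m_1m_2\ge2m^2/9$ for odd $m\ge3$. In both cases $m_1m_2/(P^2(P+1))\ge1/(40m)$. Taking expectations completes the proof. □
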